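\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tU}{\tilde{\mathcal{U}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ua}{\underline{a}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\title{When an Unknown Production Frontier Costs Nothing:\\ Asymptotic Equivalence for Smooth Efficiency Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs surrogate efficiency scores whose joint law with the covariates approaches, in total variation, that of the true but unobserved efficiencies. The frontier may be any monotone function with integrable logarithm, in any fixed number of inputs. We require covariate densities bounded above and below, and an efficiency density equal to a beta density times a sufficiently smooth positive function. Its index at the frontier is unknown and lies in a compact subset of $(0,2)$. Every decision problem about the efficiency distribution with bounded loss is then asymptotically as easy as with a known frontier. If the index is two or more, no construction works uniformly over a class of any finite smoothness, even when the frontier is known up to scale.
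\end{abstract}

\section{Introduction}
\label{sec:intro}
A production frontier is usually estimated in order to measure how far firms fall below it. Researchers divide each output by the estimated frontier and analyze the resulting efficiency scores as data. They plot densities, compare groups and run regressions. The scores, however, are biased and dependent, and their error shrinks ever more slowly as inputs are added. \cite{LYZ22} develop inference for the frontier at one point that allows for an unknown extreme value (EV) index and a few outliers. They close their application by asking how efficiency is related to other characteristics of firms, and leave that question open.

In this article, we ask whether the frontier can be removed from all such questions at once. Suppose that the efficiency $\U\in(0,1)$ of a firm with characteristics $w$ has density
\[
(1-u)^{a(w)-1}u^{b(w)-1}e^{g(u,w)},
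\]
where $a$, $b$ and $g$ are unknown and sufficiently smooth, $a$ and $b$ are bounded away from zero, and the covariate densities are bounded above and below. The frontier need only be monotone with an integrable logarithm, so it may have jumps and flat parts. If $\sup_w a(w)<2$, we construct surrogate scores that no test can asymptotically distinguish from a sample of true efficiencies (Theorem \ref{thm:main}). Any procedure designed for observed efficiencies can be applied to them without changing its asymptotic level, power or bounded risk. The surrogates also reproduce the empirical distribution of the actual efficiencies up to $o_p(n^{-1/2})$. The threshold two is exact: for $a\ge2$ the first conclusion fails, under any finite smoothness, already when the frontier has a single unknown parameter (Theorem \ref{thm:lower}).

The construction takes from \cite{LYZ22} the idea of combining several first-stage extreme statistics to correct a bias. Our statistics are high powers of the estimated scores. The logarithm of the $t$-th conditional moment of a score is the sum of two parts. The efficiency distribution contributes $\log t$ and nonpositive powers of $t$, whereas the first-stage error enters through positive powers of $t$. Finitely many values of $t$ separate the two to any given order, although neither is known. When $a<2$, the separation adds only negligible noise. We use it to recover an approximately sufficient statistic of growing dimension, and then draw the surrogates given that statistic.

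The difficulties of analyzing estimated scores are set out by \cite{SW07}. \cite{KSW15} prove central limit theorems for means of free-disposal hull (FDH) and data envelopment scores. Their jackknife gives the rate $\sqrt n$ only in low dimensions; otherwise they average over a subsample and obtain a slower rate. See \cite{SZZ24} for later refinements. \cite{RS17} estimate linear functionals of a univariate H\"older or monotone boundary when $a=1$. The closest result to ours is Theorem 3.1 of \cite{DNS19}. For one regressor, i.i.d.\ errors and a boundary of H\"older order $\beta>1$, it shows that the residual and error distribution functions differ by $o_p(n^{-1/2})$ if $1/\beta<a<2-1/\beta$. That argument needs a first stage converging faster than $n^{-1/2}$. We assume much more about the errors and much less about the boundary. Our first stage may converge at any polynomial rate, and our conclusion covers all statistics.

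Several tools come from elsewhere. \cite{GGS13} estimate frontiers from high-order moments, and \cite{HS02} study boundaries blurred by small errors. Corrections of arbitrary order for first-stage error appear in \cite{MSZ18}, \cite{BJW24} and \cite{JMS25}, the last of which uses cumulants of residuals. Exponential family sieves are studied by \cite{BS91}. Sampling given a randomly perturbed, approximately sufficient statistic is the device of \cite{BJ22}. We compare experiments in the sense of \cite{LC86}, as \cite{N96} does for density estimation and \cite{MR13} do for nonregular regression. The change of regime at index two is classical in endpoint estimation \citep{IH81,H82}.

Section \ref{sec:setup} describes the model. Section \ref{sec:asy} shows how to recover smooth statistics of the efficiencies. Section \ref{sec:infer} constructs the surrogates and states the main results, and Section \ref{sec:concl} concludes. The Appendix contains the proofs.

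We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, $\|\cdot\|_\infty$ for the supremum norm, and $\TV$ for the total variation distance between the laws of two random elements. The $C^r$ norm is the largest supremum norm of the partial derivatives of order at most $r$. The constants $c,C>0$ may change from line to line. They depend only on the constants in the assumptions, and $O_p$ and $o_p$ statements are uniform over the model unless a law is fixed.

\section{Setup}
\label{sec:setup}
Firm $i$ uses inputs $X_i\in[0,1]^p$, has characteristics $W_i\in[0,1]^q$ and produces
\[
Y_i=\psi(X_i)\,\U_i,\qquad 0<\U_i<1 .
\]
We observe $(X_i,W_i,Y_i)$, $i=1,\dots,n$. The vector $W_i$ may include some or all of the inputs, and $q=0$ is allowed. Put $\varphi=\log\psi$ and $V_i=-\log\U_i$. Fix integers $r,k_0\ge1$ and constants $C_0\ge1$ and $0<\ua\le1\le\bar a<2\le\bar b$. Our procedures may depend on these numbers.

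\begin{ass}
\label{ass:iid}
The $(X_i,W_i,\U_i)$ are i.i.d. The marginal densities of $X_i$ and of $W_i$ lie between $1/C_0$ and $C_0$ on their cubes. For an unknown nonrandom set of fewer than $k_0$ indices, the recorded output may be an arbitrary positive function of $(X_i,W_i,Y_i)$.
\end{ass}

On the frontier we impose little more than free disposability.

\begin{ass}
\label{ass:FD}
$\psi$ is nondecreasing in each argument, and $\int_{[0,1]^p}|\varphi(x)|dx\le C_0$.
\end{ass}

The substantive restriction concerns the efficiency distribution.

\begin{ass}
\label{ass:f}
Given $(X_i,W_i)=(x,w)$, the efficiency $\U_i$ has density
\[
f(u|w)=(1-u)^{a(w)-1}u^{b(w)-1}e^{g(u,w)},\qquad 0<u<1,
\]
where $\ua\le a\le\bar a$, $\ua\le b\le\bar b$, and $a,b,g$ have $C^r$ norms at most $C_0$ on the closed cubes.
\end{ass}

All five efficiency distributions simulated by \cite{LYZ22} satisfy Assumption \ref{ass:f} for every $r$, with $a\in\{1/2,1,3/2\}$. So do beta regressions with $a<2$ and normal regressions truncated to $(0,1)$, when their parameters are infinitely differentiable in $w$. The index $a$ is related to the EV index $\xi_0$ of $Y$ given $X\le x$. If $a$ is constant, the design density is continuous and the frontier is smooth with positive partial derivatives, then $\xi_0=-1/(a+p)$; see \cite{DFS10}. In that case $a<2$ reads $\xi_0<-1/(p+2)$.

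\section{Asymptotic Properties}
\label{sec:asy}
Let
\[
J=2p+4,\qquad \sigma=n^{1/(2J)},\qquad N=\lceil n^{1/r}\rceil,\qquad K=N^q .
\]
Split the sample into halves $I'$ and $I$. We estimate the frontier from $I'$ and correct the scores in $I$. The roles are then exchanged.

Let $\hat\varphi(x)$ be the $k_0$-th largest recorded $\log Y_i$ among $i\in I'$ with $X_i\le x$. This is the extreme quantile estimator used by \cite{DFS10} and \cite{LYZ22}, and it is the FDH estimator if $k_0=1$. Since $\varphi$ may jump, we also need a set on which $\hat\varphi$ can be trusted. Partition $[0,1]^p$ into cubes of side $h=1/\lceil\sigma^4\rceil$. For a cube $A$, let $A^\pm=A\pm h\one$, where $\one$ is a vector of ones, and let $y_A$ be the $k_0$-th largest recorded $\log Y_i$ with $i\in I'$ and $X_i\in A$. Let $G$ be the union of the cubes $A$ for which $y_{A^+}$ and $y_{A^-}$ exist and $y_{A^+}-y_{A^-}+h\le\sigma^{-2}$.

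\begin{lem}
\label{lem:first}
Under Assumptions \ref{ass:iid}--\ref{ass:f}, with probability approaching one,
\begin{equation}
\label{eq:first}
\sup_{x\in G}|\varphi(x)-\hat\varphi(x)|\le\sigma^{-2}\qquad\text{and}\qquad P_X(G^c)\le C/\sigma,
\end{equation}
where $P_X$ is the law of $X_i$.
\end{lem}

Let $I_G=\{i\in I:X_i\in G\}$. For $i\in I_G$, let $R_i$ be $\hat\varphi(X_i)-\log Y_i$, computed from the recorded output and clipped to $[-\sigma^{-2},\log^2n]$. Apart from clipping and outliers, $R_i=V_i-\Delta_i$ with $\Delta_i=\varphi(X_i)-\hat\varphi(X_i)$. We show in the Appendix that, for large $t$,
\begin{equation}
\label{eq:watson}
\log\E[e^{-tV_i}|W_i=w]=-a(w)\log t+\sum_{j=0}^{J-1}\gamma_j(w)t^{-j}+O(t^{-J}).
\end{equation}
Replacing $V_i$ by $R_i$ multiplies the moment by $e^{t\Delta_i}$.

To separate the two effects, let $L=2J+1$, $e_j=(l^j)_{l=1}^L$ and $e_{\log}=(\log l)_{l=1}^L$. The vectors $e_{\log},e_{1-J},\dots,e_J$ form a basis of $\R^L$. Indeed, if $c\log x+\sum_jc_jx^j$ has $L$ positive zeros, then $x^J$ times its derivative is a polynomial of degree below $2J$ with $2J$ zeros, so all coefficients vanish. Hence each $z\in\R^L$ has a unique decomposition
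\[
z=Qz+\sum_{j=1}^J\lambda_j(z)e_j,\qquad Qz\in\mathcal E:=\mathrm{span}(e_{\log},e_0,e_{-1},\dots,e_{1-J}).
\]

Partition $[0,1]^q$ into $K$ cells $B$ of side $1/N$, with lower corners $w_B$. Let $\pi(w)$ be the vector of all functions $1\{w\in B\}(N(w-w_B))^\alpha$ with multi-indices $\alpha$ of order below $r$, and let $\mathcal H$ be their span. If $q=0$, then $\pi=1$. For $y=(y_i)_{i\in I_G}$, let $\hat\Pi y\in\mathcal H$ be the least squares fit of $y_i$ on $\pi(W_i)$, taken coordinatewise for vectors. Quantities that are undefined, which happens with vanishing probability, are set to zero.

Let $m$ be a vector-valued function on $[-1,\infty)$ with $J+1$ continuous derivatives, and put $\|m\|=|m(0)|+\max_{1\le k\le J+1}\|m^{(k)}\|_\infty$. We compute substitutes $\hat m_i$ for $m(V_i)$ as follows.
\begin{description}
\item[(1)] For a function $\ell:[0,1]^q\to\mathcal E$, let $Z_i(\ell)=(\exp\{-l\sigma R_i-\ell_l(W_i)\})_{l=1}^L$. On each cell, let $\ell^{(0)}=Qz$, where $z_l$ is the logarithm of the average of $e^{-l\sigma R_i}$ over the $i\in I_G$ in that cell. Iterate
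\[
\ell^{(s+1)}=\ell^{(s)}+\hat\Pi\big[Q(Z(\ell^{(s)})-\one)\big]
\]
$\lceil\log n\rceil$ times, and call the result $\hat\ell$.
\item[(2)] For $j=1,\dots,J$, let $\hat\Delta_{ij}=(-\sigma)^{-j}\lambda_j(Z_i(\hat\ell)-\one)$. This is a noisy proxy for $(-\Delta_i)^j/j!$.
\item[(3)] For $k=J,J-1,\dots,0$ in turn, let
\[
M_{ik}=m^{(k)}(R_i)-\sum_{j=1}^{J-k}\hat\mu_{k+j}(W_i)\hat\Delta_{ij},\qquad\hat\mu_k=\hat\Pi M_{\cdot k}.
\]
Put $\hat m_i=M_{i0}$ for $i\in I_G$, and $\hat m_i=\hat\mu_0(W_i)$ for $i\in I\setminus I_G$.
\end{description}

\begin{thm}
\label{thm:moments}
Suppose Assumptions \ref{ass:iid}--\ref{ass:f} hold with $r>4J(q+1)/(2-\bar a)$, and let $\delta=1-\bar a/2$. Then $K\sigma^{-\delta}\to0$ at a polynomial rate, and for any nonrandom sequence of functions $m$, of any dimension,
\[
\Big|\frac1{\sqrt n}\sum_{i=1}^n\{\hat m_i-m(V_i)\}\otimes\pi(W_i)\Big|=O_p\big(\|m\|K\sigma^{-\delta}\big).
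\]
\end{thm}

Three features of this result matter below. First, the proxy for $\Delta_i$ has variance of order $\sigma^{a-2}$, which is where $a<2$ is used. Second, the bound has polynomial slack, so the dimension and the derivatives of $m$ may grow with $n$. Third, monotonicity and $p$ enter only through Lemma \ref{lem:first}. Here and in Theorem \ref{thm:main}, one may use any first stage, computed from $I'$, that satisfies \eqref{eq:first} with $\sigma=n^{1/(2J)}$ for some integer $J\ge6$.

\section{Inference}
\label{sec:infer}
Theorem \ref{thm:moments} concerns smooth linear statistics. To reach all statistics, we approximate the model by an exponential family and recover its sufficient statistic. Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and define
\[
\Phi_\eta(u)=\big(\log(1+\eta-u),\ \log u,\ P_1(u),\dots,P_N(u)\big)' .
\]
Let $d\le CN^{q+1}$ be the dimension of $\Phi_0\otimes\pi$. For $\theta\in\R^d$, write
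\[
f_\theta(u|w)\ \propto\ \exp\{\theta'(\Phi_0(u)\otimes\pi(w))\}=(1-u)^{a_\theta(w)-1}u^{b_\theta(w)-1}e^{g_\theta(u,w)},
\]
where $g_\theta$ collects the polynomial terms. Let $\Theta$ be the compact convex set on which $a_\theta$ and $b_\theta$ take values in $[\ua/2,\bar b+1]$ and $\|g_\theta\|_\infty\le2C_0+2$. Set
\[
\omega=12\bar b+q+4,\qquad\eta=N^{-24\omega/\ua},\qquad\Xi=\sqrt n\,N^{-3\omega},\qquad T(u_1,\dots,u_n)=\sum_{i=1}^n\Phi_\eta(u_i)\otimes\pi(W_i).
\]
With $\eta=0$, $T$ would be sufficient for $\theta$. A positive $\eta$ smooths it at the frontier. The surrogates are generated in three steps.
\begin{description}
\item[(1)] Take $m(v)=\Phi_\eta(e^{-v})$ for $v\ge0$, extended to $[-1,0]$ by its Taylor polynomial of degree $J+1$ at zero. Compute $\hat T=\sum_i\hat m_i\otimes\pi(W_i)$. Let $t=\hat T+\varepsilon$, where $\varepsilon$ is uniform on $[-\Xi,\Xi]^d$ and independent of the data.
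\item[(2)] Let $\hat\theta$ be a measurable minimizer over $\Theta$ of $|t-\E_\theta T|$. Here $\E_\theta$ integrates with respect to $\prod_if_\theta(u_i|W_i)$.
\item[(3)] Draw $(\tU_1,\dots,\tU_n)$ from the density proportional to
\begin{equation}
\label{eq:kernel}
1\{|T(u_1,\dots,u_n)-t|_\infty\le\Xi\}\prod_{i=1}^nf_{\hat\theta}(u_i|W_i).
\end{equation}
If this function integrates to zero, drop the indicator.
\end{description}

\begin{ass}
\label{ass:r}
$r>100\,\omega J(J+1)/\{\ua(2-\bar a)\}$.
\end{ass}

This bound is very large and we have not tried to reduce it. The condition holds, for a suitable $C_0$, whenever $a$, $b$ and $g$ are infinitely differentiable. It places no restriction on the frontier.

\begin{thm}
\label{thm:main}
Suppose Assumptions \ref{ass:iid}--\ref{ass:r} hold.
\begin{enumerate}
\item Uniformly over all laws, frontiers and outliers that the assumptions allow,
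\[
\TV\big((X_i,W_i,\tU_i)_{i=1}^n,\ (X_i,W_i,\U_i)_{i=1}^n\big)\to0 .
\]
\item Fix the law of $(X_i,W_i,\U_i)$, and let $\mathcal F$ be a Donsker class of square integrable functions of $(W_i,\U_i)$. Then, in outer probability,
\[
\sup_{F\in\mathcal F}\Big|\frac1{\sqrt n}\sum_{i=1}^n\{F(W_i,\tU_i)-F(W_i,\U_i)\}\Big|\to0 .
\]
\end{enumerate}
\end{thm}

The first part requires nothing of the procedure to which the surrogates are passed. It covers regression coefficients, density estimates, bootstrap tests and posterior distributions. It also covers statistics that are not asymptotically normal, such as the largest efficiencies. The second part ties the surrogates to the firms actually sampled. For instance, the joint empirical distribution functions of $(W_i,\tU_i)$ and $(W_i,\U_i)$ differ uniformly by $o_p(n^{-1/2})$, up to and including the frontier. Neither part says that $\tU_i$ is close to $\U_i$, so the surrogates should not be used to rank individual firms.

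\begin{cor}
\label{cor:risk}
Suppose Assumptions \ref{ass:iid}--\ref{ass:r} hold. Consider any sequence of decision problems whose losses lie in $[0,1]$ and depend only on the decision and the law of $(X_i,W_i,\U_i)$. The risks of any rule applied to the surrogates and to the true efficiencies differ by $o(1)$, uniformly over rules and over the model. The minimax risks over randomized rules with an unknown frontier and with observed efficiencies differ by $o(1)$.
\end{cor}

This is the sense in which the two experiments are equivalent. The next theorem shows that the equivalence ends at $a=2$, with no outliers and with $a$ known.

\begin{thm}
\label{thm:lower}
Fix $a\ge2$, an integer $r\ge1$, $\epsilon\in(0,1)$, a positive function $\psi_0$ and the law of $X_i$. Consider the model in which $\psi/\psi_0$ is a constant in $[1-\epsilon,1]$, and $\U_i$ is independent of $X_i$ with a density $a(1-u)^{a-1}e^{g(u)}$ such that $\|g\|_{C^r}\le\epsilon$. Then
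\[
\liminf_{n\to\infty}\ \inf\ \sup_{\psi,g}\ \TV\big((\tU_i)_{i=1}^n,(\U_i)_{i=1}^n\big)>0,
\]
where the infimum is over all randomized functions $(\tU_i)_{i=1}^n$ of $(X_i,Y_i)_{i=1}^n$.
\end{thm}

For $a>2$, a smooth change of the density mimics a shift of the frontier of order $n^{-1/2}$. For $a=2$, the information about a shift is spread evenly over logarithmic distances from the frontier. A $C^r$ perturbation mimics the shift on a fixed fraction of that range, which is enough to destroy the equivalence.

\section{Conclusion}
\label{sec:concl}
Under Assumptions \ref{ass:iid}--\ref{ass:r}, an unknown monotone frontier has no asymptotic cost for inference on the efficiency distribution, whatever the fixed number of inputs. The restriction to indices below two cannot be relaxed. These results describe the information in the data. The constants are large, sampling from \eqref{eq:kernel} may be expensive, and we make no claim about finite-sample performance. The least smoothness for which Theorem \ref{thm:main} holds remains open.

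\appendix

\section{Proof of Lemma \ref{lem:first}}
Assumption \ref{ass:f} gives $\PP(V_i\le h|X_i,W_i)\ge ch^{\bar a}$. Since $\sigma^4=n^{1/(p+2)}$, the expected number of $i\in I'$ with $X_i\in A$ and $V_i\le h$ is at least $cnh^{p+\bar a}\ge cn^{(2-\bar a)/(p+2)}$. By Chernoff's inequality and a union bound, with probability approaching one every cube contains $2k_0$ such observations. Fewer than $k_0$ outputs are misrecorded, so on this event
\begin{equation}
\label{eq:yA}
\inf_A\varphi-h\le y_A\le\sup_A\varphi\quad\text{for every }A .
\end{equation}
For $x\in A\subset G$, monotonicity now gives $y_{A^-}\le\hat\varphi(x)\le\varphi(x)\le y_{A^+}+h$. This proves the first bound.

If $x\in[2h,1-2h]^p\setminus G$ and $n$ is large, \eqref{eq:yA} implies
\[
\varphi(x+2h\one)-\varphi(x-2h\one)>\sigma^{-2}-2h\ge\sigma^{-2}/2 .
\]
Let $\varphi_\sigma$ be $\varphi$ clipped to $[-\sigma,\sigma]$. Clipping changes one of these two values only for $x$ in a set of Lebesgue measure at most $2C_0/\sigma$. The function $\varphi_\sigma(x+2h\one)-\varphi_\sigma(x-2h\one)$ is nonnegative, and its integral over $[2h,1-2h]^p$ equals
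\[
\int_{[4h,1]^p}\varphi_\sigma-\int_{[0,1-4h]^p}\varphi_\sigma\le8ph\sigma .
\]
By Markov's inequality, $G^c$ has Lebesgue measure at most $4ph+2C_0/\sigma+16ph\sigma^3\le C/\sigma$. The density of $X_i$ is bounded, so the second bound follows. \qed

\section{Proof of Theorem \ref{thm:moments}}
We have $K=O(n^{q/r})$ and $\sigma^\delta=n^{(2-\bar a)/(4J)}$, which gives the first claim. Note also that $0<\delta\le1/2$, $r>4J$ and $\sigma^{-J}=n^{-1/2}$. By linearity we may take $\|m\|=1$, and by symmetry it suffices to treat the sum over $I$. Put
\[
\zeta=K\sigma^{\bar a/2}/\sqrt n,\qquad\text{so that}\qquad\zeta\to0\quad\text{and}\quad\zeta/\sigma=K\sigma^{-\delta}/\sqrt n .
\]

\textbf{Step 1: the regression operator.}
Condition on the half $I'$ and assume \eqref{eq:first}. Let $\pi_B$ be the block of $\pi$ that belongs to cell $B$, and consider the matrix $(K/n)\sum_{i\in I_G}\pi_B(W_i)\pi_B(W_i)'$. Without the restriction $X_i\in G$, its mean has eigenvalues in $[c,C]$. The restriction changes the mean by $O(K/\sigma)=o(1)$. Each entry has variance $O(K/n)$, so the largest deviation from the mean over all cells is $O_p(K/\sqrt n)=o_p(1)$. Hence, with probability approaching one, all these matrices have eigenvalues in $[c,C]$, and $I\setminus I_G$ has at most $Cn/\sigma$ elements.

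Condition further on $(X_i,W_i)_{i\in I}$ in this event. The $V_i$, $i\in I$, are then independent, and $\Delta_i$ and $\hat\Pi$ are nonrandom. Define
\[
|y|_*=\max_B\frac Kn\sum_{i\in I_G,\,W_i\in B}|y_i| .
\]
The operator $\hat\Pi$ reproduces the elements of $\mathcal H$, and
\begin{equation}
\label{eq:P1}
\|\hat\Pi y\|_\infty\le C|y|_*\le C\max_i|y_i|,\qquad\sum_{i\in I_G}|y_i|\le n|y|_* .
\end{equation}
If the $y_i$ are independent and centered with $\E|y_i|^2\le s^2$, then
\begin{equation}
\label{eq:P2}
\sup_{\chi\in\mathcal H,\ \|\chi\|_\infty\le1}\|\hat\Pi[\chi(W)y]\|_\infty=O_p(sK/\sqrt n).
\end{equation}
To see this, note that the left side is at most $C$ times the largest norm of the $O(K)$ sums $(K/n)\sum_{i\in I_G,W_i\in B}y_i(N(W_i-w_B))^\alpha$ with $\alpha$ of order below $2r$. Each sum has second moment $O(s^2K/n)$. The dimension of $y_i$ plays no role.

\textbf{Step 2: the power moments.}
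The conditional density of $V_i$ is $v^{a(w)-1}g_1(v,w)$, where
\[
g_1(v,w)=\{(1-e^{-v})/v\}^{a(w)-1}\exp\{-b(w)v+g(e^{-v},w)\} .
\]
On $[0,1]^{1+q}$, this function has bounded $C^r$ norm and is bounded away from zero. The range $v>1$ contributes at most $e^{-t}$ to $\E[e^{-tV_i}|W_i=w]$. A Taylor expansion of $g_1$ in $v$ therefore yields
\[
\E[e^{-tV_i}|W_i=w]=t^{-a(w)}\Big\{\sum_{j=0}^{J-1}\frac{\Gamma(a(w)+j)\,\partial_v^jg_1(0,w)}{j!\,t^j}+O(t^{-J})\Big\}.
\]
Taking logarithms gives \eqref{eq:watson}, uniformly in $w$, with $\gamma_j$ bounded in $C^{r-J}$.

At $t=\sigma,2\sigma,\dots,L\sigma$, the main term of \eqref{eq:watson} is an $\mathcal E$-valued function of $w$. Let $\ell^*$ be its Taylor polynomial of degree $r-J-1$ on each cell. The approximation error is $O(N^{-(r-J)}\log n)=O(n^{-1/2})$, and $\ell^*$ varies by $O(N^{-1}\log n)=o(1)$ within a cell.

Let $R_i^*=V_i-\Delta_i$ and $Z_i^*=(\exp\{-l\sigma R_i^*-\ell_l^*(W_i)\})_{l=1}^L$. Since $|\sigma\Delta_i|\le1/\sigma$,
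\begin{equation}
\label{eq:Zstar}
\E Z_i^*=\one+\sum_{j=1}^J\frac{(\sigma\Delta_i)^j}{j!}e_j+O(n^{-1/2}),\qquad0\le Z^*_{il}\le C\sigma^{\bar a},\qquad\E|Z_i^*|^2\le C\sigma^{\bar a}.
\end{equation}
The third relation follows from the first two. Write $Z_i=Z_i(\ell^*)$. Because of the clipping, its coordinates also lie in $[0,C\sigma^{\bar a}]$. The $V_i$ have exponential tails, so with probability approaching one $R_i=R_i^*$ except at the outliers, and $|R_i-R_i^*|\le C\log^2n$ there. Consequently
\begin{equation}
\label{eq:out}
|Z-Z^*|_*=O_p(K\sigma^{\bar a}/n)=O_p(\zeta),\qquad|R-R^*|_*=O_p(K\log^2n/n)=O_p(\zeta/\sigma).
\end{equation}
By \eqref{eq:Zstar}, \eqref{eq:out} and the second moment bound of Step 1, the cell averages of $Z_{il}$ are $1+o_p(1)$ uniformly over cells. It follows that $|Z|_*=O_p(1)$. Since $Q\ell^*=\ell^*$, it also follows that $\|\ell^{(0)}-\ell^*\|_\infty=o_p(1)$.

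\textbf{Step 3: the iteration.}
Let $\chi_s=\ell^{(s)}-\ell^*$. This function is $\mathcal E$-valued with coordinates in $\mathcal H$, so $\hat\Pi[Q\chi_s(W)]=\chi_s$. Let $\circ$ denote the coordinatewise product. If $\|\chi_s\|_\infty\le1$, then
\[
Z_i(\ell^{(s)})-\one=(Z_i-\one)-\chi_s(W_i)-(Z_i-\one)\circ\chi_s(W_i)+O(|Z_i|\,\|\chi_s\|_\infty^2),
\]
and hence
\[
\chi_{s+1}=\hat\Pi[Q(Z-\one)]-\hat\Pi[Q\{(Z-\one)\circ\chi_s(W)\}]+O(|Z|_*\|\chi_s\|_\infty^2).
\]
The map $Q$ annihilates $e_1,\dots,e_J$, so $Q(\E Z_i^*-\one)=O(n^{-1/2})$. Also $\E Z_i^*-\one=O(1/\sigma)$. From \eqref{eq:P1}--\eqref{eq:out} we obtain
\[
\|\chi_{s+1}\|_\infty\le A_0+A_1\|\chi_s\|_\infty+A_2\|\chi_s\|_\infty^2,
\]
where $A_0=O_p(\zeta)$, $A_1=O_p(\zeta+1/\sigma)$ and $A_2=O_p(1)$ do not depend on $s$.

Let $x_0=1/(1+8A_2)$. With probability approaching one, $A_1\le1/8$, $A_0\le x_0/2$ and $\|\chi_0\|_\infty\le x_0$. By induction, $\|\chi_s\|_\infty\le x_0$ and $\|\chi_{s+1}\|_\infty\le A_0+\|\chi_s\|_\infty/4$ for all $s$. Thus $\|\hat\ell-\ell^*\|_\infty\le2A_0+1/n=O_p(\zeta)$, and so $|Z(\hat\ell)-Z^*|_*=O_p(\zeta)$.

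Put $\Delta^*_{ij}=(-\sigma)^{-j}\lambda_j(Z_i^*-\one)$. The last bound and \eqref{eq:Zstar} give
\begin{equation}
\label{eq:proxy}
\begin{gathered}
|\hat\Delta_{\cdot j}-\Delta^*_{\cdot j}|_*=O_p(\zeta/\sigma),\qquad|\hat\Delta_{\cdot j}|_*=O_p(\sigma^{-j}),\\
\E\Delta^*_{ij}=(-\Delta_i)^j/j!+O(\sigma^{-1}n^{-1/2}),\qquad\Var\Delta^*_{ij}\le C\sigma^{-2\delta}.
\end{gathered}
\end{equation}

\textbf{Step 4: the recursion.}
Let $\mu_k(w)=\E[m^{(k)}(V_i)|W_i=w]$. The derivatives of $f(u|w)$ in $w$ up to order $r$ are bounded by $Cf(u|w)(1+|\log u|+|\log(1-u)|)^r$, and $|m^{(k)}(v)|\le1+|v|$. Hence $\mu_k$ has bounded $C^r$ norm. Taylor approximation and \eqref{eq:P1} then give $\|\hat\Pi[\mu_k(W)]-\mu_k\|_\infty\le CN^{-r}\le C/n$. Define
\[
M^*_{ik}=m^{(k)}(R_i^*)-\sum_{j=1}^{J-k}\mu_{k+j}(W_i)\Delta^*_{ij}.
\]
These variables are independent across $i$ and have bounded second moments. Expand $m^{(k)}(V_i-\Delta_i)$ to order $J-k$ in $\Delta_i$. The remainder is at most $\sigma^{-(J+1-k)}=\sigma^{k-1}/\sqrt n$, so \eqref{eq:proxy} yields
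\begin{equation}
\label{eq:Mmean}
\E M^*_{ik}=\mu_k(W_i)+O(\sigma^{k-1}/\sqrt n).
\end{equation}
We claim that, for $k=J,\dots,0$,
\begin{equation}
\label{eq:ind}
|M_{\cdot k}-M^*_{\cdot k}|_*=O_p\Big(\frac\zeta\sigma+\frac{K\sigma^{k-1}}{\sqrt n}\Big),\qquad\|\hat\mu_k-\mu_k\|_\infty=O_p\Big(\frac{K\sigma^{\max(k-1,0)}}{\sqrt n}\Big).
\end{equation}
Assume this for all indices above $k$, and write
\[
M_{ik}-M^*_{ik}=m^{(k)}(R_i)-m^{(k)}(R_i^*)-\sum_{j=1}^{J-k}\big\{(\hat\mu_{k+j}-\mu_{k+j})(W_i)\hat\Delta_{ij}+\mu_{k+j}(W_i)(\hat\Delta_{ij}-\Delta^*_{ij})\big\}.
\]
The first bound in \eqref{eq:ind} follows from \eqref{eq:out} and \eqref{eq:proxy}, because $\sigma^{k+j-1}\sigma^{-j}=\sigma^{k-1}$. The second follows from the first, \eqref{eq:Mmean}, \eqref{eq:P1} and \eqref{eq:P2}.

Finally, with $\pi_i=\pi(W_i)$ and $|\pi_i|\le C$, the sum $\sum_{i\in I}\{\hat m_i-m(V_i)\}\otimes\pi_i$ equals
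\begin{multline*}
\sum_{I_G}(M_{i0}-M^*_{i0})\otimes\pi_i+\sum_{I_G}\{M^*_{i0}-m(V_i)\}\otimes\pi_i\\
+\sum_{I\setminus I_G}(\hat\mu_0-\mu_0)(W_i)\otimes\pi_i+\sum_{I\setminus I_G}\{\mu_0(W_i)-m(V_i)\}\otimes\pi_i .
\end{multline*}
The first term is $O_p(n\zeta/\sigma)$ by \eqref{eq:ind}. The second has mean $O(\sqrt n/\sigma)$ by \eqref{eq:Mmean}. Its total variance is $O(n\sigma^{-2\delta})$ by \eqref{eq:proxy} and $|m(R_i^*)-m(V_i)|\le\sigma^{-2}$. The third term is $O_p(K\sqrt n/\sigma)$ by \eqref{eq:ind}. The fourth is centered and $O_p(\sqrt{n/\sigma})$. As $\delta\le1/2$, all four are $O_p(\sqrt nK\sigma^{-\delta})$. \qed

\section{Proof of Theorem \ref{thm:main}}
For $\theta\in\Theta$, the normalizing constant of $f_\theta$ is bounded above and below. Therefore
\begin{equation}
\label{eq:env}
c\{u(1-u)\}^{\bar b}\le f_\theta(u|w)\le C\{u(1-u)\}^{\ua/2-1}.
\end{equation}
We first show that the family is only polynomially ill-conditioned, with an exponent that does not depend on $r$.

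\begin{lem}
\label{lem:var}
For all $\theta\in\Theta$, $w$ and $z\in\R^{N+2}$, the variance of $z'\Phi_0$ under $f_\theta(\cdot|w)$ is at least $cN^{-12\bar b-4}|z|^2$.
\end{lem}

\begin{proof}
Subtract the mean from $z'\Phi_0$ to get $F=z_1\log(1-u)+z_2\log u+P$, where $P$ is a polynomial of degree at most $N$. Let $\|\cdot\|_s$ be the $L^s$ norm for Lebesgue measure on $[0,1]$. For $j\ge1$, the Legendre coefficients of the logarithms are
\[
\int_0^1P_j(u)\log(1-u)du=-\frac{\sqrt{2j+1}}{j(j+1)},\qquad\int_0^1P_j(u)\log u\,du=-(-1)^j\frac{\sqrt{2j+1}}{j(j+1)}.
\]
Integrating $F$ against $P_{N+1}$ and $P_{N+2}$ gives $|z_1\pm z_2|\le CN^2\|F\|_2$. Hence $\|P\|_2\le CN^2\|F\|_2$ and $|z|\le CN^2\|F\|_2$. Since $\|P\|_\infty\le(N+1)\|P\|_2$, we also have $\|F\|_4\le CN^3\|F\|_2$. By the Cauchy--Schwarz inequality, the points within $c_1N^{-12}$ of $\{0,1\}$ carry at most half of $\int F^2$ if the constant $c_1$ is small. At all other points $f_\theta\ge cN^{-12\bar b}$, by \eqref{eq:env}. Thus $\int F^2f_\theta\ge cN^{-12\bar b}\|F\|_2^2\ge cN^{-12\bar b-4}|z|^2$.
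\end{proof}

Write $\U=(\U_i)_{i=1}^n$ and $T=T(\U)$. Steps 1--4 prove the first part of the theorem, and Step 5 proves the second.

\textbf{Step 1: removing the frontier.}
By Markov's inequality for derivatives of polynomials, the Legendre coordinates of $m$ contribute at most $CN^{2J+3}$ to $\|m\|$. The first coordinate contributes at most $C\eta^{-J-1}$, and the second coordinate is $-v$. Hence $\|m\|\le C\eta^{-J-1}$, and Theorem \ref{thm:moments} gives
\begin{equation}
\label{eq:close}
\frac{|\hat T-T|_1}{\Xi}=O_p\big(\sqrt d\,\eta^{-J-1}N^{q+3\omega}\sigma^{-\delta}\big)=O_p\big(N^{25\omega(J+1)/\ua}\,n^{-(2-\bar a)/(4J)}\big)=o_p(1).
\end{equation}
Here we used $(3q+1)/2+3\omega\le5\omega\le\omega(J+1)/\ua$ and Assumption \ref{ass:r}. Given the data and $\U$, the laws of $\hat T+\varepsilon$ and $T+\varepsilon$ differ by at most $|\hat T-T|_1/(2\Xi)$ in total variation. The surrogates depend on the data only through $t$ and the $W_i$. We may therefore replace $t$ by $T+\varepsilon$, at a cost of $o(1)$.

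\textbf{Step 2: passing to the exponential family.}
On each cell, replace $a$, $b$ and $g$ by their Taylor polynomials in $w$ of degree $r-1$. If $\alpha$ has order $j$, Jackson's theorem approximates $\partial_w^\alpha g(\cdot,w_B)$ within $CN^{-(r-j)}$ by a polynomial of degree $N$, while $|(w-w_B)^\alpha|\le N^{-j}$. All three functions are thus approximated uniformly within $CN^{-r}\le C/n$. After removing the $P_0$ component, which only affects the normalization, we obtain $f_\theta$ for some $\theta\in\Theta$ when $n$ is large.

Join $f$ to $f_\theta$ by the exponential family that interpolates their logarithms linearly. Its members satisfy \eqref{eq:env}, so its Fisher information is at most $Cn^{-2}$. The squared Hellinger distance between $f(\cdot|w)$ and $f_\theta(\cdot|w)$ is therefore at most $Cn^{-2}$. The two laws of $(X_i,W_i,\U_i)_{i=1}^n$ then differ by $O(n^{-1/2})$ in total variation. It suffices to prove the first part when the density is $f_\theta$ and $t=T+\varepsilon$.

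We condition on the $(X_i,W_i)$. As in Step 1 of the preceding proof, we may assume that all eigenvalues of $\sum_i\pi(W_i)\pi(W_i)'$ are at least $cn/K$.

\textbf{Step 3: the accuracy of $\hat\theta$.}
Let $S=\sum_i\Phi_0(\U_i)\otimes\pi(W_i)$ and $D=S-T$. The only nonzero block of $D$ is $-\sum_i\rho(\U_i)\pi(W_i)$, where $\rho(u)=\log\{1+\eta/(1-u)\}$. Put $\kappa=\ua/8$. We have $\rho(u)\le\kappa^{-1}\{\eta/(1-u)\}^\kappa$ and $e^{\kappa\rho(u)}\le\{2/(1-u)\}^\kappa$. Since $3\kappa<\ua/2$, \eqref{eq:env} shows that for all $\vartheta\in\Theta$,
\begin{equation}
\label{eq:rho}
\E_\vartheta[\rho(\U_i)^2e^{\kappa\rho(\U_i)}]\le C\eta^{2\kappa}=CN^{-6\omega}.
\end{equation}
For $x\in\R^d$, Lemma \ref{lem:var} and \eqref{eq:rho} give
\[
\Var_\vartheta(x'S)\ge cnN^{-\omega}|x|^2,\qquad\Var_\vartheta(x'D)\le CnN^{-6\omega}|x|^2 .
\]
By the Cauchy--Schwarz inequality, $\Cov_\vartheta(x'T,x'S)\ge\frac12\Var_\vartheta(x'S)$ for large $n$. Take $x=\vartheta-\theta$. As $\Theta$ is convex,
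\[
x'(\E_\vartheta T-\E_\theta T)=\int_0^1\Cov_{\theta+sx}(x'T,x'S)\,ds\ge cnN^{-\omega}|x|^2 .
\]
The definition of $\hat\theta$ now implies $|\hat\theta-\theta|\le CN^\omega|t-\E_\theta T|/n$. Moreover, $\E_\theta|T-\E_\theta T|^2\le CnN^2$ and $|\varepsilon|\le\sqrt d\,\Xi\le C\sqrt n$. Hence $|\hat\theta-\theta|_1=O_p(\sqrt d\,N^{\omega+1}/\sqrt n)$, and the event
\[
\Omega=\{|\hat\theta-\theta|_1\le N^{2\omega}/\sqrt n\}=\{|\hat\theta-\theta|_1\le N^{-\omega}/\Xi\}
\]
has probability approaching one. This event is determined by $t$.

\textbf{Step 4: comparing conditional laws.}
The conditional density of $\U$ given $t$ is proportional to \eqref{eq:kernel} with $\theta$ in place of $\hat\theta$. In particular, \eqref{eq:kernel} has a positive integral almost surely. The ratio of the two densities is proportional to $\exp\{(\hat\theta-\theta)'S\}$. Since $S=t-\varepsilon+D$ and $\hat\theta$ is a function of $t$, the ratio equals $e^\Lambda/\E_\theta[e^\Lambda|t]$, where
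\[
\Lambda=(\hat\theta-\theta)'(D-\E_\theta D-\varepsilon).
\]
The total variation distance between the two conditional laws is thus at most
\[
\tfrac12\big|1-\E_\theta[e^\Lambda|t]\big|+\tfrac12\E_\theta\big[|e^\Lambda-1|\,\big|\,t\big]\le\E_\theta[e^{|\Lambda|}-1\,|\,t].
\]
On $\Omega$ we have $|\Lambda|\le N^{-\omega}\Lambda_0$, with $\Lambda_0=1+|D-\E_\theta D|_\infty/\Xi$.

Any integrable random variable $y$ satisfies $\E e^{y-\E y}\le\exp(\E[y^2e^{|y|}])$. Also $|\pi|_\infty\le1$, and $1/\Xi\le\kappa$ for large $n$. By independence and \eqref{eq:rho}, each coordinate of $D$ obeys
\[
\E_\theta\exp\{\pm(D_j-\E_\theta D_j)/\Xi\}\le\exp(CnN^{-6\omega}/\Xi^2)=e^C .
\]
Hence $\E_\theta e^{\Lambda_0}\le Cd$. By Jensen's inequality, the laws of $\tU$ and $\U$ given the covariates differ by at most
\[
\PP(\Omega^c)+(Cd)^{N^{-\omega}}-1\to0 .
\]
This proves the first part.

\textbf{Step 5: the empirical process.}
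Return to the original model. By Steps 1, 2 and 4, the indicator in \eqref{eq:kernel} is retained with probability approaching one. Together with \eqref{eq:close}, this gives $|T(\tU)-T(\U)|_\infty\le3\Xi$ with probability approaching one.

Let $\mathbb G_n$ and $\tilde{\mathbb G}_n$ be the empirical processes of $(W_i,\U_i)$ and $(W_i,\tU_i)$, both centered at the law $P$ of $(W_i,\U_i)$. By Chebyshev's inequality and the first part, uniformly in $F\in L^2(P)$ and $x>0$,
\begin{equation}
\label{eq:cheb}
\PP(|\tilde{\mathbb G}_nF-\mathbb G_nF|>2x)\le2x^{-2}\|F\|^2_{L^2(P)}+o(1).
\end{equation}
Let $F(w,u)=\chi(w)P_j(u)$ with $\chi$ continuous, and let $F_n$ replace $\chi$ by $\chi(w_B)$ on each cell. If $j=0$, then $\tilde{\mathbb G}_nF_n=\mathbb G_nF_n$. If $1\le j\le N$, then $\sum_iF_n(W_i,u_i)$ is a combination of $K$ coordinates of $T(u)$ with bounded coefficients, so $\tilde{\mathbb G}_nF_n-\mathbb G_nF_n=O_p(K\Xi/\sqrt n)=o_p(1)$. Applying \eqref{eq:cheb} to $F-F_n$ gives $\tilde{\mathbb G}_nF-\mathbb G_nF=o_p(1)$. The span of these functions $F$ is dense in $L^2(P)$, so \eqref{eq:cheb} extends the conclusion to every $F\in L^2(P)$.

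A Donsker class is totally bounded in the standard deviation semimetric, and $\mathbb G_n$ is asymptotically equicontinuous on it \citep[Section 2.1.2]{VW96}. By the first part, so is $\tilde{\mathbb G}_n$. Convergence on finite nets therefore implies uniform convergence. \qed

\section{Proof of Corollary \ref{cor:risk}}
Expectations of a function with values in $[0,1]$ differ by at most the total variation distance. The first claim thus follows from Theorem \ref{thm:main}, and so does the upper bound on the minimax risk with an unknown frontier. For the reverse inequality, restrict the model to $\psi\equiv1$ without outliers, where $Y_i=\U_i$. \qed

\section{Proof of Theorem \ref{thm:lower}}
We work with $V_i=-\log\U_i$. Let $H$ be the Hellinger distance, that is, the $L^2$ distance between root densities. When $g=0$, the density of $V_i$ is $f_0(v)=a(1-e^{-v})^{a-1}e^{-v}$ for $v>0$. Define
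\[
s_\beta(v)=\frac{(a-1)e^{-v}}{1+\beta-e^{-v}}-1,\qquad\beta\ge0,
\]
so that $s_0=f_0'/f_0$ and $|s_\beta|\le|s_0|+2$. For a sequence $t\to0$, put $\beta=t^{1/(r+2)}$ and let $f_1$ be the density proportional to $f_0e^{-ts_\beta}$. The corresponding function $g$ has $C^r$ norm $O(t\beta^{-r-1})=O(\beta)$, so $f_1$ belongs to the model for large $n$.

For a sequence $\tau\to0$, compare the parameters $(e^{-\tau}\psi_0,f_0)$ and $(\psi_0,f_1)$. The observable variable $\log\psi_0(X_i)-\log Y_i$ is independent of $X_i$, with density $f_0(\cdot-\tau)$ under the first and $f_1$ under the second. We shall choose $t$ and $\tau$ so that
\begin{equation}
\label{eq:gap}
nH^2(f_0(\cdot-\tau),f_1)\to A,\qquad nH^2(f_0,f_1)\to A',\qquad A<A'<\infty .
\end{equation}
This suffices. Indeed, $H^2(P^n,\tilde P^n)=2-2(1-H^2(P,\tilde P)/2)^n$, randomized maps do not increase $H$, and $H^2$ is at most twice the total variation distance. If a map has total variation error at most $x_n$ under both parameters, the triangle inequality yields
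\[
(2-2e^{-A'/2})^{1/2}\le(2-2e^{-A/2})^{1/2}+2\sqrt{2x_n}+o(1).
\]
So $x_n$ is bounded away from zero.

To prove \eqref{eq:gap}, note that $\|ts_\beta\|_\infty^2=O(t^2\beta^{-2})=o(t)$. By dominated convergence, $\int s_\beta f_0\to\int f_0'=0$. Hence, in $L^2$,
\begin{equation}
\label{eq:f1}
\sqrt{f_1}-\sqrt{f_0}=-\tfrac t2s_\beta\sqrt{f_0}+o(t).
\end{equation}

\textbf{Case $a>2$.}
The function $\sqrt{f_0}$, extended by zero, is absolutely continuous with derivative $s_0\sqrt{f_0}/2\in L^2$. Thus $\sqrt{f_0(\cdot-t)}-\sqrt{f_0}=-\frac t2s_0\sqrt{f_0}+o(t)$ in $L^2$. Also $s_\beta\sqrt{f_0}\to s_0\sqrt{f_0}$ in $L^2$. With $\tau=t=n^{-1/2}$, \eqref{eq:gap} holds with $A=0$ and $A'=\frac14\int s_0^2f_0$.

\textbf{Case $a=2$.}
We claim that, in $L^2$,
\begin{equation}
\label{eq:shift}
\sqrt{f_0(\cdot-\tau)}-\sqrt{f_0}=-\tfrac\tau2s_\tau\sqrt{f_0}+O(\tau).
\end{equation}
On $v\le2\tau$, each of the three functions has norm $O(\tau)$, because $f_0(v)\le2v$ and $|\tau s_\tau|\le C$. On $v>2\tau$, the second-order Taylor remainder of $\sqrt{f_0}$ and the function $\tau|s_0-s_\tau|\sqrt{f_0}$ are both at most $C\tau^2(1+v^{-2})\sqrt{f_0(v)}$. This bound has norm $O(\tau)$ on that range, which proves the claim.

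Under $f_0$, the variable $y=1-e^{-V_i}$ has density $2y$, and $s_x=1/(y+x)+O(1)$. For $0<x\le x'\le1$, it follows that
\[
\int s_xs_{x'}f_0=\int_0^1\frac{2y\,dy}{(y+x)(y+x')}+O(1)=2\log(1/x')+O(1).
\]
Take $\tau=t/(r+2)$, so that $\tau\le\beta$ and $\log(1/\tau)=(r+2)\log(1/\beta)+O(1)$. Then
\[
\int s_\beta^2f_0=2\log\frac1\beta+O(1),\qquad\int\Big(s_\beta-\frac{s_\tau}{r+2}\Big)^2f_0=2\,\frac{r+1}{r+2}\log\frac1\beta+O(1).
\]
Choose $t\to0$ with $nt^2\log(1/\beta)=1$. By \eqref{eq:f1} and \eqref{eq:shift}, \eqref{eq:gap} holds with $A'=1/2$ and $A=(r+1)/(2r+4)$. \qed

\begin{thebibliography}{99}
\bibitem[Barber and Janson(2022)]{BJ22} Barber, R. F. and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Annals of Statistics} 50, 2514--2544.
\bibitem[Barron and Sheu(1991)]{BS91} Barron, A. R. and C.-H. Sheu (1991). Approximation of density functions by sequences of exponential families. \emph{Annals of Statistics} 19, 1347--1369.
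\bibitem[Bonhomme et al.(2024)]{BJW24} Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.
\bibitem[Daouia et al.(2010)]{DFS10} Daouia, A., J.-P. Florens and L. Simar (2010). Frontier estimation and extreme value theory. \emph{Bernoulli} 16, 1039--1063.
\bibitem[Drees et al.(2019)]{DNS19} Drees, H., N. Neumeyer and L. Selk (2019). Estimation and hypotheses testing in boundary regression models. \emph{Bernoulli} 25, 424--463. Numbering as in arXiv:1408.3979.
\bibitem[Girard et al.(2013)]{GGS13} Girard, S., A. Guillou and G. Stupfler (2013). Frontier estimation with kernel regression on high order moments. \emph{Journal of Multivariate Analysis} 116, 172--189.
\bibitem[Hall(1982)]{H82} Hall, P. (1982). On estimating the endpoint of a distribution. \emph{Annals of Statistics} 10, 556--568.
\bibitem[Hall and Simar(2002)]{HS02} Hall, P. and L. Simar (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. \emph{Journal of the American Statistical Association} 97, 523--534.
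\bibitem[Ibragimov and Has'minskii(1981)]{IH81} Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem[Jin et al.(2025)]{JMS25} Jin, J., L. Mackey and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\bibitem[Kneip et al.(2015)]{KSW15} Kneip, A., L. Simar and P. W. Wilson (2015). When bias kills the variance: central limit theorems for DEA and FDH efficiency scores. \emph{Econometric Theory} 31, 394--422.
\bibitem[Le Cam(1986)]{LC86} Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\bibitem[Liu et al.(2022)]{LYZ22} Liu, X., T. T. Yang and Y. Zhang (2022). Quasi-Bayesian inference for production frontiers. \emph{Journal of Business \& Economic Statistics} 40. arXiv:1709.08846.
\bibitem[Mackey et al.(2018)]{MSZ18} Mackey, L., V. Syrgkanis and I. Zadik (2018). Orthogonal machine learning: power and limitations. \emph{Proceedings of the 35th International Conference on Machine Learning}.
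\bibitem[Meister and Rei\ss(2013)]{MR13} Meister, A. and M. Rei\ss{} (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. \emph{Probability Theory and Related Fields} 155, 201--229.
\bibitem[Nussbaum(1996)]{N96} Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Annals of Statistics} 24, 2399--2430.
\bibitem[Rei\ss{} and Selk(2017)]{RS17} Rei\ss, M. and L. Selk (2017). Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} 23, 1022--1055.
\bibitem[Simar and Wilson(2007)]{SW07} Simar, L. and P. W. Wilson (2007). Estimation and inference in two-stage, semi-parametric models of production processes. \emph{Journal of Econometrics} 136, 31--64.
\bibitem[Simar et al.(2024)]{SZZ24} Simar, L., V. Zelenyuk and S. Zhao (2024). Inference for aggregate efficiency: theory and guidelines for practitioners. \emph{European Journal of Operational Research} 316, 240--254.
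\bibitem[van der Vaart and Wellner(1996)]{VW96} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\end{document}
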